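# A short proof of the global exponential stability of primal-dual dynamics with rank-deficient equality constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— Ozaslan and Jovanović showed that primal-dual gradient flow is globally exponentially stable for feasible problems with a smooth strongly convex objective and linear equality constraints, whatever the rank of the nonzero constraint matrix. We give a short proof of this theorem. One monotonicity inequality, used twice, shows that their Lyapunov function dissipates the primal error and the primal velocity, and the equations of motion bound the whole function by these two quantities. The argument needs no Hessian, no block-matrix inequality, no cross term to be tuned, and no prior convergence result. It gives a rate strictly larger than the original one.**

***Index Terms*— Global exponential stability, Lyapunov functions, monotone operators, primal-dual gradient flow, redundant constraints.**

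## I. Introduction

Consider the problem

$$\begin{aligned} \underset{x}{\text{minimize}} \;\; & f(x) \\ \text{subject to} \;\; & Ex - q = 0 \end{aligned} \tag{1}$$

where $f:\mathbb{R}^n\to\mathbb{R}$ is $m_f$-strongly convex with an $L_f$-Lipschitz gradient, $E\in\mathbb{R}^{m\times n}$ is nonzero and of any rank, and $q$ lies in the range of $E$. Descent in $x$ and ascent in $y$ on the Lagrangian $\mathcal{L}(x;y)=f(x)+\langle y,Ex-q\rangle$ give the primal-dual gradient flow

$$\begin{aligned} \dot x &= -\nabla f(x)-E^Ty \\ \dot y &= Ex-q. \end{aligned} \tag{2}$$

These dynamics go back to [1], and their asymptotic stability is classical; see, e.g., [2]. For full-row rank $E$, Qu and Li [3] proved global exponential stability with a quadratic Lyapunov function that has a primal-dual cross term. Alghunaim and Sayed [4] avoided the rank condition in discrete time by keeping the dual error in the range of $E$. For the flow itself, Ozaslan and Jovanović [5, Theorem 2] removed the rank condition. They bounded the decay of the squared distance to the equilibria with the rate

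$$\rho=\frac{2m_f\min(m_f^2,\,\underline{\sigma}^2)}{(L_f^2+\overline{\sigma}^2+1)(1+2m_fL_f)} \tag{3}$$

where $\underline{\sigma}$ and $\overline{\sigma}$ are the smallest nonzero and the largest singular values of $E$. Gokhale, Davydov, and Bullo [6] then extended the cross-term method to redundant constraints and obtained semicontraction. Worst-case rates are studied in [7], and multi-block problems in [8].

The proofs in [3], [5], and [6] all represent $\nabla f$ by a state-dependent matrix and then verify a block-matrix inequality, through singular value estimates in [5] and through Schur complements in [3] and [6]. This leads us to ask: *Does the theorem of* [5], *with its rate, follow directly from the inequalities that define strong convexity and smoothness?*

We show that it does. We keep the Lyapunov function of [5], but compare it with the primal error and *primal velocity* rather than with the primal and dual errors. In these variables the dissipation is already a sum of squares, so there is no matrix to analyze.

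The individual estimates have precedents. The use of the squared speed as a Lyapunov function is Krasovskii's method, applied to primal-dual dynamics in [2], and monotone flows are well known to have nonincreasing speed [9, Theorem 3.1]. Closest to our argument is Niederländer [10, Proposition 3.5], whose proof contains both dissipation inequalities below and a bound on the dual error of the same kind as ours. That result assumes a surjective constraint operator and a gradient that is Lipschitz on bounded sets, and it concludes that the distance is $o(1/\sqrt t)$. Our observation is that these estimates close into a single differential inequality, which proves the full theorem of [5].

Section II fixes the setting. Section III proves two elementary properties of the trajectories, and Section IV deduces the theorem. Section V gives an example and Section VI concludes. The Appendix contains an optional refinement of the rate.

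*Notation:* We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $\mathbf{dist}$ for the Euclidean distance to a set, and $\mathcal{R}(\cdot)$ and $\mathcal{N}(\cdot)$ for range and null space.

## II. Background

*Assumption 1:* The matrix $E$ is nonzero, $q\in\mathcal{R}(E)$, and $f$ is $m_f$-strongly convex with an $L_f$-Lipschitz gradient.

Thus $0<m_f\le L_f$ and, for all $x$ and $x'$,

$$\begin{aligned} \langle\nabla f(x)-\nabla f(x'),\,x-x'\rangle &\ge m_f\|x-x'\|^2 \\ \|\nabla f(x)-\nabla f(x')\| &\le L_f\|x-x'\|. \end{aligned} \tag{4}$$

Problem (1) has a unique solution $x^\star$, and $\nabla f(x^\star)$ lies in $\mathcal{N}(E)^\perp=\mathcal{R}(E^T)$. The equilibria of (2) are the Karush-Kuhn-Tucker points. They form the set $\{x^\star\}\times\mathcal{Y}^\star$, where

$$\mathcal{Y}^\star=\{y\in\mathbb{R}^m \mid E^Ty=-\nabla f(x^\star)\}$$

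is a translate of $\mathcal{N}(E^T)=\mathcal{R}(E)^\perp$. By the definition of $\underline{\sigma}$,

$$\|E^Tv\|\ge\underline{\sigma}\,\|v\|\quad\text{for all } v\in\mathcal{R}(E). \tag{5}$$

Write (2) as $\dot z=F(z)$ with $z=(x,y)$. The map $F$ is $(L_f+\overline{\sigma})$-Lipschitz, so every initial condition yields a unique $C^1$ solution on $[0,\infty)$. Fix such a solution, let $\bar y^\star$ be the point of $\mathcal{Y}^\star$ nearest to $y(0)$, and set

$$\tilde x=x-x^\star,\quad \tilde y=y-\bar y^\star,\quad \tilde z=(\tilde x,\tilde y),\quad g=\nabla f(x)-\nabla f(x^\star).$$

Then (2) becomes

$$\dot x=-g-E^T\tilde y,\qquad \dot y=E\tilde x. \tag{6}$$

## III. Perpendicular Motion and Dissipation of Primal-Dual Dynamics

The first lemma is the perpendicular motion described in [5]; see [4] for its discrete-time form. It is our only means of handling rank deficiency.

*Lemma 1:* Under Assumption 1, $\tilde y(t)\in\mathcal{R}(E)$ and $\|\tilde y(t)\|=\mathbf{dist}(y(t),\mathcal{Y}^\star)$ for all $t\ge0$.

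*Proof:* The choice of $\bar y^\star$ gives $\tilde y(0)\in\mathcal{R}(E)$, and (6) gives $\dot y\in\mathcal{R}(E)$. Hence $\tilde y(t)$ stays in $\mathcal{R}(E)$. It is therefore orthogonal to the affine set $\mathcal{Y}^\star$, so $\bar y^\star$ is also the point nearest to $y(t)$. ■

The second lemma says that the error and the velocity obey the same dissipation inequality.

*Lemma 2:* Under Assumption 1, $\dot z$ is locally Lipschitz in $t$ and, for almost every $t\ge0$,

$$\langle\dot z,\tilde z\rangle\le-m_f\|\tilde x\|^2,\qquad \langle\ddot z,\dot z\rangle\le-m_f\|\dot x\|^2. \tag{7}$$

*Proof:* For any $z=(x,y)$ and $z'=(x',y')$, the terms that contain $E$ cancel in

$$\langle F(z)-F(z'),\,z-z'\rangle=-\langle\nabla f(x)-\nabla f(x'),\,x-x'\rangle\le-m_f\|x-x'\|^2. \tag{8}$$

Applying (8) to $z(t)$ and the equilibrium $(x^\star,\bar y^\star)$ gives the first inequality. Applying it to $z(t+h)$ and $z(t)$, dividing by $h^2$, and letting $h\to0$ gives the second wherever $\ddot z$ exists. Since $F$ is Lipschitz and $z$ is $C^1$, the velocity $\dot z=F(z)$ is locally Lipschitz in $t$, so $\ddot z$ exists almost everywhere. ■

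## IV. Global Exponential Stability

Along the solution, define

$$V=\tfrac12\left(\|\tilde z\|^2+\|\dot z\|^2\right). \tag{9}$$

Since $\|\dot z\|=\|\nabla\mathcal{L}(x;y)\|$, Lemma 1 shows that this is the Lyapunov function of [5, Eq. (10)].

*Theorem 1:* Let Assumption 1 hold, and set

$$\gamma=\frac{2m_f}{C},\qquad C=1+\overline{\sigma}^2+\frac{1+L_f^2}{\underline{\sigma}^2}.$$

Then $\gamma>\rho$, and every solution of (2) satisfies, for all $t\ge0$,

$$\|x(t)-x^\star\|^2+\mathbf{dist}^2(y(t),\mathcal{Y}^\star)\;\le\;2V(t)\;\le\;2V(0)\,\mathrm{e}^{-\gamma t}. \tag{10}$$

Moreover, $2V(0)\le(1+(L_f+\overline{\sigma})^2)\|\tilde z(0)\|^2$. In particular, the set of equilibria is globally exponentially stable with rate $\rho$.

*Proof:* Let $D=\|\tilde x\|^2+\|\dot x\|^2$. Adding the two inequalities in (7) gives

$$\dot V\le-m_fD\quad\text{almost everywhere.} \tag{11}$$

The first equation in (6) reads $E^T\tilde y=-\dot x-g$. By Lemma 1, (5), (4), and the Cauchy-Schwarz inequality,

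$$\underline{\sigma}^2\|\tilde y\|^2\le\|\dot x+g\|^2\le(\|\dot x\|+L_f\|\tilde x\|)^2\le(1+L_f^2)D.$$

The second equation in (6) gives $\|\dot y\|^2\le\overline{\sigma}^2D$. Therefore

$$2V=D+\|\dot y\|^2+\|\tilde y\|^2\le CD. \tag{12}$$

By (11) and (12), $\dot V\le-\gamma V$ almost everywhere. Since $V$ is locally Lipschitz, $\mathrm{e}^{\gamma t}V(t)$ is nonincreasing. Together with Lemma 1, this proves (10). The bound on $V(0)$ follows from $\|\dot z\|\le(L_f+\overline{\sigma})\|\tilde z\|$.

Finally, $\gamma>\rho$ because

$$\min(m_f^2,\underline{\sigma}^2)\,C\;\le\; m_f^2(1+\overline{\sigma}^2)+1+L_f^2\;<\;(1+2m_fL_f)(L_f^2+\overline{\sigma}^2+1)$$

where the last step uses $0<m_f\le L_f$. ■

*Remark 1:* Estimate (10) contains the bound derived in [5], with the same prefactor $2V(0)$, and it does not require $f$ to be twice differentiable. Since $2V\ge\|\tilde z\|^2$, it also shows that $y(t)\to\bar y^\star$. Pointwise convergence is thus a consequence here. In [5] it is established beforehand, by LaSalle's principle and a separate convergence lemma.

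*Remark 2:* In [5], $\dot V$ is expanded as a quadratic form in $(\tilde x,\tilde y)$. Showing that this form is definite takes a matrix representation of $g$, a reduction by singular value decomposition, and an eigenvalue bound for a block matrix. Inequalities (11) and (12) replace all of these steps. The cross-term proofs in [3] and [6] must choose a weight, check that the resulting function is positive, and estimate a Schur complement. None of this arises for (9). On the other hand, [6] yields contraction in a fixed seminorm, which we do not claim.

## V. An Example

Let $n=m=2$ and take

$$f(x)=\tfrac12(L_fx_1^2+m_fx_2^2),\qquad E=\mathbf{diag}(\sigma,0),\qquad q=0$$

with $\sigma>0$. Then $x^\star=0$ and $\mathcal{Y}^\star$ is the $y_2$-axis. The coordinate $y_2$ is constant, $x_2$ decays as $\mathrm{e}^{-m_ft}$, and $(x_1,y_1)$ obeys a linear system with characteristic polynomial $\lambda^2+L_f\lambda+\sigma^2$.

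For $2\sigma<L_f$, the slow mode shows that no valid rate for the squared distance can exceed $L_f-(L_f^2-4\sigma^2)^{1/2}$. As $\sigma\to0$, this bound is asymptotic to $2\sigma^2/L_f$, while

$$\gamma\sim\frac{2m_f\sigma^2}{1+L_f^2},\qquad \frac{\gamma}{\rho}\to1+2m_fL_f.$$

Theorem 1 therefore has the correct order in $\sigma$. The refined rate in the Appendix is asymptotic to $2\sigma^2/L_f$, so it also has the correct constant in this limit.

The example also exposes a slip in [5]. The proof of Lemma 2 there uses $\|a+b\|^2\le\|a\|^2+\|b\|^2$, which leads to the bound $2V\le(L_f^2+\overline{\sigma}^2+1)\|\tilde z\|^2$ in [5, Eq. (15)]. For $m_f=L_f=\sigma=1$ and $x=y=(1,0)$, the left side equals $7$ and the right side equals $6$. Our proof does not use this bound, and it confirms that the rate (3) is nevertheless valid.

## VI. Concluding Remarks

For feasible, linearly constrained problems with a smooth strongly convex objective, global exponential stability of the primal-dual flow follows from two facts. Monotonicity dissipates the primal error and the primal velocity. The equations of motion then bound the dual error and the dual velocity by these quantities, and redundant constraints do no harm because the dual error never leaves $\mathcal{R}(E)$. This proves the theorem of [5] with a larger rate and without second derivatives of $f$. We do not claim that our rates are optimal in general.

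## Appendix

The following refinement is not needed for Theorem 1. It weights the velocity in (9) and uses one standard fact [11, Theorem 2.1.5]: a convex function with an $L_f$-Lipschitz gradient satisfies

$$\|\nabla f(x)-\nabla f(x')\|^2\le L_f\langle\nabla f(x)-\nabla f(x'),\,x-x'\rangle\quad\text{for all } x,x'. \tag{13}$$

*Proposition 1:* Under Assumption 1, every solution of (2) satisfies, for all $t\ge0$,

$$\|\tilde z(t)\|^2\le\left(1+\frac{(L_f+\overline{\sigma})^2}{\underline{\sigma}\,\overline{\sigma}}\right)\|\tilde z(0)\|^2\,\mathrm{e}^{-\gamma_1t},\qquad \gamma_1=\frac{2m_f\underline{\sigma}^2}{\underline{\sigma}^2+2\underline{\sigma}\,\overline{\sigma}+m_fL_f}.$$

*Proof:* Let $\theta=1/(\underline{\sigma}\,\overline{\sigma})$ and define

$$V_\theta=\tfrac12(\|\tilde z\|^2+\theta\|\dot z\|^2),\qquad D_\theta=\langle g,\tilde x\rangle+\theta m_f\|\dot x\|^2.$$

The equality in (8) and the second inequality in (7) give $\dot V_\theta\le-D_\theta$ almost everywhere. By (4), $\|\tilde x\|^2+\theta\|\dot x\|^2\le D_\theta/m_f$, and hence $\|\dot y\|^2\le\overline{\sigma}^2D_\theta/m_f$. By Lemma 1, (5), (6), (13), and the Cauchy-Schwarz inequality,

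$$\underline{\sigma}^2\|\tilde y\|^2\le\left(\|\dot x\|+\sqrt{L_f\langle g,\tilde x\rangle}\right)^2\le\left(\frac{1}{\theta m_f}+L_f\right)D_\theta.$$

Summing these bounds yields

$$2V_\theta\le\frac{D_\theta}{m_f}\left(1+\theta\overline{\sigma}^2+\frac{\theta^{-1}+m_fL_f}{\underline{\sigma}^2}\right)=\frac{2D_\theta}{\gamma_1}.$$

Thus $\dot V_\theta\le-\gamma_1V_\theta$ almost everywhere, and we conclude as in Theorem 1. ■

Since $\underline{\sigma}^2+2\underline{\sigma}\,\overline{\sigma}+m_fL_f\le4\max(\overline{\sigma}^2,m_fL_f)$, we have

$$\gamma_1\ge\tfrac12\min\left(\underline{\sigma}^2/L_f,\;m_f\underline{\sigma}^2/\overline{\sigma}^2\right).$$

The right side is the rate that [6, Lemma 12] gives for the squared distance along (2).
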